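# WHAT A STRONGLY CONVERGENT AUGMENTED LAGRANGIAN METHOD COMPUTES WITHOUT KKT-PAIRS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Gárciga Otero's augmented Lagrangian method for convex cone-constrained problems in Banach spaces diverges when there is no KKT-pair. We determine what it computes in that case. We assume that the dual problem is feasible, that the regularization parameters stay in a compact subset of $(0,\infty)$, and that the primal regularizing function $f$ is even and is a power, greater than one, of a nonnegative convex function. The multipliers of the projection step define averaged iterates, along which the constraint violation $\delta$ tends to its infimum. If this infimum is positive, the normalized dual iterates converge strongly to a certificate of infeasibility. If the problem is feasible, the lower limit of $g+(rf)^{1/r}\delta$ along the averages equals its lower limit as $\delta(x)\to0$, where $g$ is the objective and $r$ is the exponent of the dual regularization. This yields a necessary and sufficient condition on $f$ for the objective values of the averages to converge to the primal optimal value, even across a duality gap.

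**Key words:** *augmented Lagrangian, duality gap, Bregman projection, infeasibility certificate, singularity degree*

**Mathematics Subject Classification:** *90C25, 90C46, 90C48, 90C22*

---

## 1 Introduction

The convergence theory of augmented Lagrangian methods rests on their interpretation as proximal point methods [14], and usually on the existence of a Karush-Kuhn-Tucker (KKT) pair. Consider the convex problem

$$(P)\qquad \min\ g(x)\quad\text{s.t.}\quad -G(x)\in K,$$

with $g:X\to\mathbb R$, $G:X\to Y$ and $K$ a closed convex cone in $Y$, where $X$ and $Y$ are reflexive Banach spaces. The method of [8] regularizes the primal variable with a convex function $f$ and the dual variable with $h=\frac1r\|\cdot\|^r$. Gárciga Otero [5] added a projection step of the type studied in [6, 7, 17], and proved that the iterates then converge strongly to the KKT-pair closest to the initial point. If there is no KKT-pair, [5, Theorem 2] says only that the iterates escape to infinity.

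This case includes the infeasible problems and those whose primal and dual optimal values, $p^*$ and $d^*$, differ. Does the method still compute something? If there is a duality gap, which value does it choose, and what role do $f$ and $r$ play in the choice?

We answer these questions for dual feasible problems, with parameters bounded away from zero and one extra condition on $f$ (H5 below). The multipliers of the projection step define averages $\bar x^k$ of the subproblem solutions. Let $\delta(x)=\operatorname{dist}(G(x),-K)$ and

$$\Theta(x)=g(x)+\big(rf(x)\big)^{1/r}\delta(x),\qquad \ell=\sup_{\varepsilon>0}\ \inf_{\delta(x)\le\varepsilon}\Theta(x).\tag{1}$$

We prove that $\delta(\bar x^k)\to\inf\delta$. If $\inf\delta>0$, the normalized dual iterates converge strongly to a certificate of infeasibility. If (P) is feasible, then

$$\liminf_{k\to\infty}\Theta(\bar x^k)=\ell\in[d^*,p^*].\tag{2}$$

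So the method asymptotically minimizes a merit function that appears nowhere in its definition. In contrast with the strong limit in [5], the number $\ell$ does not depend on the initial point. From (2) we obtain an exact criterion for $g(\bar x^k)\to p^*$. If $X$ is uniformly convex and uniformly smooth, every such problem has an $f$ that meets the criterion, while no $f$ serves all problems, even in the plane. For semidefinite constraints of singularity degree $d$ and $f=\kappa\|\cdot\|^q$, it suffices that $q>(2^d-1)r$, and this threshold is sharp.

The classical method is tied to the dual value [14]; its behavior on infeasible problems in Hilbert spaces is analyzed in [1]. Certificates from divergent proximal iterations go back to [11], see also [2]. For Douglas–Rachford splitting, the function-value analysis of [15] dispenses with solutions but needs $p^*=d^*$. Lagrangians regularized in both variables are applied to improper problems in [16]. The closest work on gaps is [19, 20]. It shows, for semidefinite programs, that primal-dual perturbations and some infeasible interior-point methods produce a value in $[d^*,p^*]$, and that the perturbations fill the gap when both singularity degrees are one. Formula (2) identifies the value for arbitrary convex data in Banach spaces, with inexact subproblems and no algebraic structure. Averaging with weights taken from the cuts of a method is the idea behind the accuracy certificates of [9]. The difficulty here is that the weights cannot be chosen and the iterates are unbounded.

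Section 2 recalls the algorithm and defines the averages. Section 3 contains the convergence results, and Section 4 discusses the choice of $f$.

## 2 Preliminaries and Algorithm

As in [5], $X$ is reflexive, $Y$ is uniformly convex and uniformly smooth, $K^*$ is the positive polar cone of $K$, $r>1$ and $s=r/(r-1)$. Put $L(x,y)=g(x)+\langle y,G(x)\rangle$, $\Phi(y)=\inf_xL(x,y)$ and $d^*=\sup_{K^*}\Phi$. The primal value $p^*$ is $+\infty$ if (P) is infeasible. We assume throughout:

(A1) $g$ is convex and $G$ is $K$-convex.

(A2) $g$ and $G$ are Fréchet differentiable.

(A3) $d^*>-\infty$.

Since $\delta(x)=\max\{\langle y,G(x)\rangle: y\in K^*,\ \|y\|\le1\}$, the function $\delta$ is convex and weakly lower semicontinuous, and

$$g(x)\ge\Phi(y)-\|y\|\,\delta(x)\qquad(x\in X,\ y\in K^*).\tag{3}$$

The function $f:X\to\mathbb R$ is convex and Fréchet differentiable, with Bregman distance $D_f(x',x)=f(x')-f(x)-\langle f'(x),x'-x\rangle$. It satisfies the following conditions.

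H1: $D_f(x,\cdot)$ has bounded level sets for each $x$.

H2: $\inf\{D_f(x',x):x\in B,\ \|x'-x\|=t\}>0$ for each bounded set $B$ and each $t>0$.

H3: $f'$ is uniformly continuous on bounded sets.

H4: $f'$ is surjective.

H5: $f$ is even and nonnegative, and $f^{1/q}$ is convex for some $q>1$.

Only H5 is new. Powers, greater than one, of a uniformly convex and uniformly smooth norm satisfy H1–H5 (see [5, Section 2] for H1–H4). In particular $h=\frac1r\|\cdot\|_{Y^*}^r$ does. For $z=(x,y)$ let $F(z)=f(x)+h(y)$. With $P_{-K}$ the metric projection and $J_s$ the derivative of $\frac1s\|\cdot\|_Y^s$, define

$$M(x,y,\rho)=h'(y)+\rho^{-1}G(x),\qquad \bar L=g+\tfrac\rho s\operatorname{dist}(M,-K)^s,\qquad Q=J_s\big(M-P_{-K}(M)\big).$$

**Algorithm** ([5])

1. Fix $z^0\in X\times Y^*$ and $\sigma\in[0,1]$.

2. Given $z^k=(x^k,y^k)$ and $\lambda_k>0$, let $\hat L_k=\bar L(\cdot,y^k,\lambda_k)+\lambda_kD_f(\cdot,x^k)$. Find $\tilde x^k$ such that $\tilde z^k=(\tilde x^k,\tilde y^k)$, with $\tilde y^k=Q(\tilde x^k,y^k,\lambda_k)$, satisfies
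$$\langle\hat L_k'(\tilde x^k),\tilde x^k-x^k\rangle\le\sigma\lambda_kD_F(\tilde z^k,z^k).\tag{4}$$

3. Put $v^k=\big(\bar L'_x(\tilde x^k,y^k,\lambda_k),\,-G(\tilde x^k)+\lambda_kP_{-K}(M(\tilde x^k,y^k,\lambda_k))\big)$ and $w_k(z)=\langle F'(z^0)-F'(z^k),z-z^k\rangle$. Let $z^{k+1}$ minimize $E(z):=D_F(z,z^0)$ subject to
$$\langle v^k,z-\tilde z^k\rangle\le0,\qquad w_k(z)\le0.\tag{5}$$

Every statement about the iterates is made under one further assumption.

(A4) There is no KKT-pair, $0<\underline\lambda\le\lambda_k\le\bar\lambda$, and $\lambda_k^{-1}\hat L_k'(\tilde x^k)\to0$ strongly.

We use the following facts from [5, Propositions 1 and 2, Theorem 2]. The Algorithm is well defined, $E_k:=E(z^k)\to\infty$, $\tilde y^k\in K^*$, and

$$v^k\in\big(L'_x(\tilde z^k),\,-G(\tilde x^k)+N_{K^*}(\tilde y^k)\big),\qquad v^k=\lambda_k[F'(z^k)-F'(\tilde z^k)]+\big(\hat L_k'(\tilde x^k),0\big),\tag{6}$$

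where $N_{K^*}$ is the normal cone.

The two constraints in (5) are affine. Hence there are multipliers $\alpha_k,\beta_k\ge0$, satisfying complementarity, such that

$$F'(z^0)-F'(z^{k+1})=\alpha_kv^k+\beta_k[F'(z^0)-F'(z^k)].\tag{7}$$

Starting from $t_0=0$, define $t_k$ and, whenever $t_k>0$, the *averages* $\bar z^k=(\bar x^k,\bar y^k)$ by

$$t_{k+1}=\alpha_k+\beta_kt_k,\qquad t_{k+1}\bar z^{k+1}=\alpha_k\tilde z^k+\beta_kt_k\bar z^k.$$

The averages do not affect the iteration and require no further subproblem. Below, $C$ denotes positive constants that may change from line to line, and $m=\min\{q,r\}$.

**Lemma 1 (Growth).** *There is $C$, and for each $\eta>0$ there is $C_\eta$, such that*

i) $\|z\|\le C(1+F(z))^{1/m}$ *and* $|E(z)-F(z)|\le\eta F(z)+C_\eta$;

ii) $|f(x')-f(x)|\le\eta f(x)+C_\eta D_f(x',x)$, *and likewise for $h$ and $F$.*

*Proof.* The even convex function $f$ is minimal at $0$. By H2 it exceeds $f(0)$ by a fixed amount on the unit sphere, so the convex function $f^{1/q}$ grows at least linearly. This gives the first bound in (i). The second follows because $E-F$ is continuous and affine.

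For (ii), let $a=f(x)^{1/q}$ and $a'=f(x')^{1/q}$. Convexity of $f^{1/q}$ gives $\langle f'(x),x'-x\rangle\le qa^{q-1}(a'-a)$; if $a=0$ both sides vanish. Thus $D_f(x',x)\ge a'^q-a^q-qa^{q-1}(a'-a)$. The case $a=0$ is now clear. For $a>0$ put $\tau=a'/a$. The quotient $|\tau^q-1|/(\tau^q-1-q(\tau-1))$ is continuous on $\{\tau\ge0:|\tau^q-1|\ge\eta\}$ and tends to $1$ at infinity, so it is bounded there. This proves (ii) for $f$. The same argument applies to $h$, and the bound for $F$ follows by addition. □

The iterates will be compared with a regularized problem. For $b>0$ let

$$U(x,b)=\sup_{y\in K^*}[L(x,y)+bf(x)-bh(y)]=g(x)+bf(x)+\tfrac1sb^{1-s}\delta(x)^s,$$

$$\Psi(y,b)=\inf_x\,[L(x,y)+bf(x)-bh(y)],\qquad V(b)=\inf_xU(x,b).$$

Then $\Psi(y,b)\le V(b)\le U(x,b)$ for all $x\in X$ and $y\in K^*$.

**Lemma 2 (Regularized value).**

i) *If $b_n\to0$ and $U(u^n,b_n)$ is bounded above, then $\delta(u^n)\to0$ and each of the three terms of $U(u^n,b_n)$ is bounded.*

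ii) *$\Theta(x)\le U(x,b)$ for all $x$ and $b$. If $\delta(u^n)\to0$, there are $b_n\to0$ with $U(u^n,b_n)\le\Theta(u^n)+o(1)$.*

*If (P) is feasible, then also:*

iii) $d^*\le\ell=\liminf_{b\to0}V(b)\le\limsup_{b\to0}V(b)\le p^*$.

iv) *If $b_n\to0$, $V(b_n)\to p^*$ and $U(u^n,b_n)$ is bounded above, then $\liminf g(u^n)\ge p^*$.*

*Proof.* By (3) and (A3), $b_n^{1-s}\delta(u^n)^s\le C(1+\delta(u^n))$ in (i). So $\delta(u^n)\to0$ and $g(u^n)$ is bounded below, and (i) follows.

Young's inequality gives $ba+\frac1sb^{1-s}\delta^s\ge(ra)^{1/r}\delta$ for $a,\delta\ge0$, with equality at $b=\delta(ra)^{-1/s}$ when $a,\delta>0$. This proves $\Theta\le U$. If $\delta(u^n)>0$, take this value of $b$ with $a=1+f(u^n)$, which gives $U(u^n,b_n)\le\Theta(u^n)+r^{1/r}\delta(u^n)$. If $\delta(u^n)=0$, take $b_n=1/(n+nf(u^n))$. This proves (ii).

In (iii), the outer bounds follow from $\Phi(y)-bh(y)\le V(b)\le g(x)+bf(x)$, valid for $y\in K^*$ and feasible $x$. Near-minimizers of $U(\cdot,b)$ have $\delta\to0$ by (i), so $\liminf V\ge\ell$ because $\Theta\le U$. The second part of (ii) gives $\liminf V\le\ell$.

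For (iv), take a feasible $\hat x$, $\tau\in(0,1)$ and $\hat u^n=(1-\tau)\hat x+\tau u^n$. Then $\delta(\hat u^n)\le\tau\delta(u^n)$ and, by H5, $f(\hat u^n)^{1/q}\le f(\hat x)^{1/q}+\tau f(u^n)^{1/q}$. So $V(b_n)\le U(\hat u^n,b_n)$ and (i) give

$$p^*\le(1-\tau)g(\hat x)+\tau\liminf g(u^n)+C(\tau^q+\tau^s),$$

with $C$ independent of $\hat x$ and $\tau$. Take the infimum over $\hat x$, subtract $(1-\tau)p^*$, divide by $\tau$ and let $\tau\to0$. □

## 3 Convergence Analysis

The first step is to see that the second constraint in (5) records all previous cuts. Directly from the definitions,

$$w_k(z)=E_k-E(z)+D_F(z,z^k).\tag{8}$$

Since $w_k(z^{k+1})\le0$, this gives

$$D_F(z^{k+1},z^k)\le E_{k+1}-E_k,\tag{9}$$

so $\{E_k\}$ is nondecreasing.

**Proposition 1 (Aggregated cut).** *For large $k$ one has $t_k>0$ and $\bar z^k=\sum_{i<k}\omega_{k,i}\tilde z^i$, a convex combination in which $t_{i+1}\omega_{k,i}\le\alpha_i$. Moreover,*

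$$w_k(z)\le t_k\,[L(x,\bar y^k)-L(\bar x^k,y)]\qquad\text{for all } z=(x,y)\in X\times K^*.\tag{10}$$

*Proof.* By (7) and complementarity,

$$w_{k+1}(z)=\alpha_k\langle v^k,z-\tilde z^k\rangle+\beta_kw_k(z).\tag{11}$$

As $w_0=0$, induction gives $w_k(z)=\sum_{i<k}\alpha_{k,i}\langle v^i,z-\tilde z^i\rangle$, where $\alpha_{k,i}=\alpha_i\beta_{i+1}\cdots\beta_{k-1}$ and $\sum_{i<k}\alpha_{k,i}=t_k$. If $t_k=0$, then $w_k=0$ and $z^k=z^0$, which is false for large $k$. The weights are $\omega_{k,i}=\alpha_{k,i}/t_k$, and their bound follows from $t_k\ge\beta_{i+1}\cdots\beta_{k-1}t_{i+1}$. The inclusion in (6) gives $\langle v^i,z-\tilde z^i\rangle\le L(x,\tilde y^i)-L(\tilde x^i,y)$ for $y\in K^*$. Summing, and using the convexity of $L(\cdot,y)$, yields (10). □

The next result is the main estimate. A single subproblem might move far outwards, and we must show that such steps are few and carry little weight.

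**Proposition 2 (The averages follow the iterates).** *One has $t_k\to\infty$, and each of*

$$E_{k+1}-E_k,\quad F(\bar z^k)-E_k,\quad D_F(\bar z^k,z^k),\quad f(\bar x^{k+1})-f(\bar x^k),\quad h(\bar y^{k+1})-h(\bar y^k)$$

*is $o(E_k)$.*

*Proof.* Let $k$ be large. By Lemma 1(i) and the monotonicity of $\{E_i\}$, we have $\max_{i\le k}F(z^i)=E_k+o(E_k)$.

*Step 1: size of the points $\tilde z^i$.* The three-point identity reads

$$\langle F'(z^i)-F'(\tilde z^i),z-\tilde z^i\rangle=D_F(z,\tilde z^i)+D_F(\tilde z^i,z^i)-D_F(z,z^i).$$

Take $z=z^{i+1}$ and use $\langle v^i,z^{i+1}-\tilde z^i\rangle\le0$, (6), (9) and (A4). This gives

$$D_F(\tilde z^i,z^i)\le E_{i+1}-E_i+C(\|z^{i+1}\|+\|\tilde z^i\|).\tag{12}$$

By Lemma 1(ii) with $\eta=1$, it follows that $F(\tilde z^i)\le C(E_k+\|\tilde z^i\|)$ for $i<k$. Lemma 1(i) absorbs the last term. Hence the points $z^{i}$ ($i\le k$), $\tilde z^i$ ($i<k$) and $\bar z^k$ all satisfy

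$$F(z)\le CE_k,\qquad\|z\|\le CE_k^{1/m}.\tag{13}$$

*Step 2: size of $t_k$.* Put $z=0$ in (8) and (10). Since $g$ has a continuous affine minorant, (13) gives

$$E_k-E(0)\le w_k(0)\le Ct_kE_k^{1/m}.\tag{14}$$

Thus $E_k^{1-1/m}\le Ct_k$ and $t_k\to\infty$.

*Step 3: size of the weights.* By (4) and (6), $\langle v^i,z^i-\tilde z^i\rangle\ge\lambda_iD_F(z^i,\tilde z^i)$. As $w_i(z^i)=0$, (11) gives $\alpha_i\underline\lambda D_F(z^i,\tilde z^i)\le w_{i+1}(z^i)$. On the other hand, $w_{i+1}$ is affine, $w_{i+1}\ge-E$ by (8), and $F$ is even. So for all $i$ beyond some $i_0$, (14) gives

$$w_{i+1}(z^i)=2w_{i+1}(0)-w_{i+1}(-z^i)\le2w_{i+1}(0)+CE_{i+1}\le Ct_{i+1}E_{i+1}^{1/m}.$$

By Proposition 1,

$$\omega_{k,i}\,D_F(z^i,\tilde z^i)\le CE_k^{1/m}\qquad(i_0\le i<k).\tag{15}$$

*Step 4: long steps.* Fix $\varepsilon>0$ and let $I_k=\{i<k:F(\tilde z^i)>F(z^i)+\varepsilon E_k\}$. For large $k$ this set contains no index below $i_0$. Apply Lemma 1(ii) in both orders, with $\eta$ small, and use (13). We obtain $\gamma>0$, independent of $k$, such that

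$$\min\{D_F(\tilde z^i,z^i),\,D_F(z^i,\tilde z^i)\}\ge\gamma E_k\qquad(i\in I_k).$$

By (12) and (13), $E_{i+1}-E_i\ge\gamma E_k/2$ on $I_k$ for large $k$. So $I_k$ has at most $2/\gamma$ elements. By (15), each has weight $O(E_k^{1/m-1})$. Therefore

$$F(\bar z^k)\le\sum_{i<k}\omega_{k,i}F(\tilde z^i)\le\max_{i<k}F(z^i)+\varepsilon E_k+O(E_k^{1/m}).$$

Since $\varepsilon$ is arbitrary, Lemma 1(i) gives $E(\bar z^k)\le E_{k-1}+o(E_k)$.

*Step 5: conclusion.* The right side of (10) vanishes at $z=\bar z^k$. With (8),

$$E_k+D_F(\bar z^k,z^k)\le E(\bar z^k)\le E_{k-1}+o(E_k).$$

This proves the first three estimates. The last two follow from them, (9) and Lemma 1(ii), applied to the pairs $(\bar z^k,z^k)$, $(z^{k+1},z^k)$ and $(\bar z^{k+1},z^{k+1})$. □

**Proposition 3 (Approximate saddle points).** *There are $b_k>0$ with $b_kt_k\to1$ such that $U_k:=U(\bar x^k,b_k)$ and $\Psi_k:=\Psi(\bar y^k,b_k)$ satisfy $U_k-\Psi_k=o(b_kE_k)$.*

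*Proof.* Choose $\eta_k\to0$ so slowly that $C_{\eta_k}=o(E_k)$, and put $b_k=(1+\eta_k)/t_k$. By (8), (10) and Lemma 1(i), for all $(x,y)\in X\times K^*$,

$$[L(\bar x^k,y)-b_kh(y)]-[L(x,\bar y^k)+b_kf(x)]\le(C_{\eta_k}-E_k)/t_k.$$

Take the supremum over $(x,y)$, add $b_kF(\bar z^k)$ to both sides, and use $F(\bar z^k)=E_k+o(E_k)$. □

We also record that (8) and (10) give, for $x\in X$ and $y\in K^*$,

$$E_k\le E(x,y)+t_k\big[g(x)+\|\bar y^k\|\delta(x)-\Phi(y)\big].\tag{16}$$

The first theorem shows that, for strongly infeasible problems, strong convergence survives in the direction of the dual iterates.

**Theorem 1 (Least violation).** *Assume (A1)–(A4) and H1–H5, and let $\delta_*=\inf_X\delta$. Then $\delta(\bar x^k)\to\delta_*$. If $\delta_*>0$, there is a unique unit vector $y_*\in K^*$ such that $\langle y_*,G(x)\rangle\ge\delta_*$ for all $x$, and $y^k/\|y^k\|\to y_*$ strongly.*

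*Proof.* Since $\|\bar y^k\|\le CE_k^{1/r}$, (16) and (A3) give $E_k=O(t_k^s)$. Hence $b_k^{s-1}(U_k-\Psi_k)\to0$. The points $\xi^k=b_k^{s-1}\bar y^k\in K^*$ are bounded, because $h(\xi^k)=b_k^sh(\bar y^k)$. Bounding $U_k$ below by (3) and $\Psi_k$ above by its definition, we get for each fixed $x$

$$\tfrac1s\delta(\bar x^k)^s-o(1)\big(1+\delta(\bar x^k)\big)\le\langle\xi^k,G(x)\rangle-h(\xi^k)\le\tfrac1s\delta(x)^s.\tag{17}$$

So $\delta(\bar x^k)\to\delta_*$.

Let $\chi(y)=\inf_x\langle y,G(x)\rangle$. On $K^*$ we have

$$\chi(y)-h(y)\le\|y\|\delta_*-h(y)\le\delta_*^s/s.\tag{18}$$

If $\xi^k\rightharpoonup\xi$ along a subsequence, then $\xi\in K^*$, and (17) gives, along that subsequence,

$$\delta_*^s/s\le\chi(\xi)-\limsup h(\xi^k)\le\chi(\xi)-h(\xi).$$

Thus equality holds here and in (18) at $y=\xi$. So $\xi$ is the unique maximizer on $K^*$ of the strictly concave function $\chi-h$, with $\|\xi\|=\delta_*^{s-1}$, $\chi(\xi)=\|\xi\|\delta_*$ and $h(\xi^k)\to h(\xi)$. By uniform convexity of $Y^*$, the whole sequence $\{\xi^k\}$ converges strongly to $\xi$.

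Finally, $b_k^{s-1}y^k$ is bounded, and $D_h(\xi^k,b_k^{s-1}y^k)=b_k^sD_h(\bar y^k,y^k)\to0$ by Proposition 2. Property H2 of $h$ gives $b_k^{s-1}y^k\to\xi$. If $\delta_*>0$, take $y_*=\xi/\|\xi\|$. It is unique, since any such vector multiplied by $\delta_*^{s-1}$ maximizes $\chi-h$. □

We now turn to values. Besides $\Theta(\bar x^k)$, consider the computable quantity

$$\Gamma_k=U(\bar x^k,1/t_k)=\bar L(\bar x^k,0,1/t_k)+f(\bar x^k)/t_k.$$

**Theorem 2 (Selected value).** *Assume (A1)–(A4) and H1–H5, and let (P) be feasible. Then $\Gamma_k-V(1/t_k)\to0$, and*

$$\liminf_k\Theta(\bar x^k)=\liminf_k\Gamma_k=\ell,\qquad\limsup_k\Gamma_k=\limsup_{b\to0}V(b).$$

*In particular, $\{\Gamma_k\}$ converges if and only if $V$ has a limit at $0$, and then $\Theta(\bar x^k)\to\ell$. Moreover, $\{g(\bar x^k)\}$ is bounded, its cluster points lie in $[d^*,p^*]$, and $\limsup E_k/t_k\le p^*-d^*$.*

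*Proof.* The last inequality is (16) with $x$ feasible. So $b_kE_k$ is bounded, and Proposition 3 shows that $U_k$ and $\Psi_k$ both equal $V(b_k)+o(1)$. By Lemma 2(i) and (iii), the three terms of $U_k$ are bounded. As $b_kt_k\to1$, it follows that $\Gamma_k=U_k+o(1)$. The same argument, applied to near-minimizers of $U(\cdot,1/t_k)$, gives $V(b_k)\le V(1/t_k)+o(1)$. Since $V(1/t_k)\le\Gamma_k$, we get $\Gamma_k-V(1/t_k)\to0$.

The sequence $\{b_k\}$ need not be monotone and may jump, so we must still control $V$ between its terms. For small $b$, let $k$ be the last index with $b_k\ge b$. Then $k\to\infty$ as $b\to0$, and $b=\theta b_k+(1-\theta)b_{k+1}$ for some $\theta\in(0,1]$. Put $(x,y)=\theta\bar z^k+(1-\theta)\bar z^{k+1}$.

The function $U(x,b)-bf(x)$ is jointly convex, as a supremum of convex functions. The function $\Psi(y,b)+bh(y)$ is jointly concave, as an infimum of affine functions. Also $f(x)$ and $h(y)$ are at most the larger of their values at the two endpoints. Hence

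$$V(b)\le U(x,b)\le\theta U_k+(1-\theta)U_{k+1}+b\,|f(\bar x^{k+1})-f(\bar x^k)|,$$

$$V(b)\ge\Psi(y,b)\ge\theta\Psi_k+(1-\theta)\Psi_{k+1}-b\,|h(\bar y^{k+1})-h(\bar y^k)|.$$

By Proposition 2, both error terms are $o(b_kE_k)=o(1)$. So $V(b)=\theta\Gamma_k+(1-\theta)\Gamma_{k+1}+o(1)$. Together with $\Gamma_k=V(b_k)+o(1)$, this shows that $V$ and $\{\Gamma_k\}$ have the same lower and upper limits. The lower one is $\ell$ by Lemma 2(iii).

Finally, $\delta(\bar x^k)\to0$ by Theorem 1, so $\liminf\Theta(\bar x^k)\ge\ell$ by (1), and $\liminf g(\bar x^k)\ge d^*$ by (3). The remaining claims follow from $g(\bar x^k)\le\Theta(\bar x^k)\le\Gamma_k$ and Lemma 2(iii). □

Whether the method finds the primal value is decided by the following condition, which involves only the data, $f$ and $r$.

**(C)** There is no sequence $\{u^n\}\subset X$ such that
$$\delta(u^n)\to0,\qquad\sup_nf(u^n)^{1/r}\delta(u^n)<\infty,\qquad\sup_ng(u^n)<p^*.$$

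Any sequence with $\delta(u^n)\to0$ and $\sup g(u^n)<p^*$ satisfies $\|u^n\|\to\infty$. Otherwise it would have a feasible weak cluster point with value below $p^*$.

**Theorem 3 (Primal value).** *Assume (A1)–(A4) and H1–H5. If (P) is feasible, the following are equivalent:*

i) $g(\bar x^k)\to p^*$;

ii) $\ell=p^*$;

iii) *condition* (C) *holds.*

*Whether or not (P) is feasible,* (C) *implies $\Gamma_k\to p^*\in(-\infty,+\infty]$.*

*Proof.* Let (P) be feasible. Since $g\le\Theta$ and $\ell\le p^*$, Theorem 2 shows that (i) implies (ii).

If (ii) holds, then $V(b)\to p^*$ by Lemma 2(iii). A sequence violating (C) has $\Theta(u^n)$ bounded above, and Lemma 2(ii) and (iv) then give $\liminf g(u^n)\ge p^*$, a contradiction.

Assume (iii). By Theorem 2, $g(\bar x^k)$ and $\Theta(\bar x^k)$ are bounded, so $f(\bar x^k)^{1/r}\delta(\bar x^k)$ is bounded. Also $\delta(\bar x^k)\to0$. By (C), no cluster point of $g(\bar x^k)$ lies below $p^*$, which gives (i). In this case $\Gamma_k\to p^*$ by (ii) and Theorem 2.

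If (P) is infeasible and $\Gamma_k$ is bounded above along a subsequence, then by Lemma 2(i) and (ii) the corresponding averages violate (C). □

**Corollary 1 (Strong convergence without multipliers).** *Assume (A1), (A2), (A4) and H1–H5. If (P) is feasible and $g$ has bounded level sets, then $\{\bar x^k\}$ is bounded and its weak cluster points solve (P). If $g$ also satisfies H2, then $\{\bar x^k\}$ converges strongly to the unique solution.*

*Proof.* Here $g$ is bounded below, so (A3) holds, and (C) holds by the remark following it. Thus $g(\bar x^k)\to p^*$ and $\delta(\bar x^k)\to0$, which gives the first claim. Under H2 the solution $x^*$ is unique, so $\bar x^k\rightharpoonup x^*$. Then $D_g(\bar x^k,x^*)\to0$, and H2 gives strong convergence. □

**Example 1.** In $X=Y=L^2(0,1)$, with $K=\{0\}$, consider

$$\min\ \tfrac12\Big(\int_0^1x-1\Big)^2\qquad\text{s.t.}\quad\tau x(\tau)=0\ \text{ a.e.}$$

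Here $p^*=1/2$. Also $d^*=0$, since $\Phi(y)$ is finite only if $\tau y(\tau)$ is constant, that is, only for $y=0$. Take $f=\frac12\|\cdot\|^2$ and $r=2$, and write $a=\int_0^1x$. The Cauchy–Schwarz inequality gives

$$a^2\le\arctan(1/b)\,\big(b\|x\|^2+b^{-1}\delta(x)^2\big),\tag{19}$$

with equality for multiples of $(b^2+\tau^2)^{-1}$. Hence $V(b)=1/(2+2\arctan(1/b))\to1/(2+\pi)$, and $U(x,b)\ge\frac12(a-1)^2+a^2/\pi$. This quadratic has minimum $1/(2+\pi)$, attained only at $a=\pi/(2+\pi)$. By Theorem 2, from every initial point,

$$g(\bar x^k)\to\frac{2}{(2+\pi)^2},$$

which is neither of the optimal values. Minimizing over $b$ in (19), with $\arctan(1/b)$ replaced by $\pi/2$, gives Carlson's inequality [4], $a^2\le\pi\|x\|\delta(x)$. So (C) holds for $f=\|\cdot\|^q$ whenever $q>r$, and with such an $f$ the same Algorithm yields $g(\bar x^k)\to1/2$.

## 4 Choice of the Regularizing Function

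Condition (C) becomes weaker as $f$ grows faster. If $X$ is uniformly convex and uniformly smooth, arbitrarily fast growth is available through

$$f(x)=\|x\|^2\psi(\|x\|)^2,\tag{20}$$

where $\psi:[0,\infty)\to[1,\infty)$ is convex, nondecreasing and $C^1$. Indeed, $f-\|\cdot\|^2$ is convex, so $f$ inherits H1 and H2 from $\|\cdot\|^2$. The chain rule gives H3, superlinear growth gives H4, and H5 holds with $q=2$.

**Theorem 4 (Existence, but no universal choice).** *Fix $r>1$.*

i) *If $X$ is uniformly convex and uniformly smooth, then for every problem satisfying (A1)–(A3) some $f$ of the form (20) satisfies* (C).

ii) *For every $f$ on $\mathbb R^2$ satisfying H1–H5, there is a problem with a linear objective, two convex $C^1$ constraints, $d^*=-1$ and $p^*=0$, such that under (A4)*
$$\liminf g(\bar x^k)=-1,\qquad\limsup g(\bar x^k)=0.$$

*Proof.* For (i), take real numbers $c_j<p^*$ increasing to $p^*$. By weak compactness, there are $\varepsilon_j>0$ such that $\delta(x)\ge\varepsilon_j$ whenever $g(x)\le c_j$ and $\|x\|\le j+1$. Choose $\psi$ with $\psi(j)\ge(j/\varepsilon_j)^{r/2}$ for all $j\ge1$. Then $f(x)^{1/r}\delta(x)\ge j$ whenever $g(x)\le c_j$ and $j\le\|x\|\le j+1$. A sequence violating (C) tends to infinity in norm, so none exists.

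For (ii), let $g(x)=-x_1$, $K=\mathbb R^2_+$ with the Euclidean norm, and

$$G(x)=\Big(\sum_{j\ge1}\varepsilon_j\,(x_1-x_2/R_j)_+^2,\ \ x_1-1\Big).$$

Here $R_{j+1}\ge R_j+1\ge2$ and $0<\varepsilon_{j+1}\le\varepsilon_j/2$ will be chosen inductively, starting with $\varepsilon_1=1$. Feasible points have $x_1\le0$, and $0$ is feasible, so $p^*=0$. Also $\Phi(0,1)=-1$. Whatever the other parameters,

$$V(b)\ge\inf_{\tau\in\mathbb R}\big[-\tau+\tfrac1sb^{1-s}\varepsilon_j^s\tau_+^{2s}\big]+\inf_x\big[bf(x)-x_2/R_j\big].$$

Given $\varepsilon_j$, choose $a_j\in(0,1/j)$ so that the first infimum is at least $-1/j$ for $b=a_j$. Then choose $R_j$ so large that the second is at least $-1/j$ too, which is possible by Lemma 1(i). Finally, choose $\varepsilon_{j+1}$ with $\varepsilon_{j+1}f(1,R_j)^{1/r}\le1/j$.

Now $V(a_j)\ge-2/j$, so $\limsup V=0$. Since $\delta(1,R_j)\le2\varepsilon_{j+1}$, we have $\Theta(1,R_j)\to-1$, so $\ell=d^*=-1$. Theorem 2 gives $\liminf g(\bar x^k)=-1$. It also gives a subsequence along which $\Gamma_k$ and $V(1/t_k)$ tend to $0$. Along it, $g(\bar x^k)\to0$ by Lemma 2(iv). □

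In particular, the lower limit in (2) cannot be replaced by a limit. For structured problems, $f$ can be chosen in advance.

Let $X=\mathbb R^N$ and $G=-A$, where $A$ is an affine map into the symmetric $n\times n$ matrices with the Frobenius norm, and let $K$ be the positive semidefinite cone. The *singularity degree* [18] of a feasible constraint of this form is the least $d$ for which there are subspaces $\mathbb R^n=\mathcal V_0\supset\dots\supset\mathcal V_d$ and symmetric matrices $B_1,\dots,B_d$ such that:

- $\langle B_j,A(x)\rangle=0$ for all $x$ and $j$;
- the compression of $B_j$ to $\mathcal V_{j-1}$ is positive semidefinite, with kernel $\mathcal V_j$;
- some $A(\hat x)\succeq0$ has range $\mathcal V_d$.

**Theorem 5 (Sharp threshold).** *Assume (A1)–(A3), with $X$ and $Y$ Euclidean.*

i) *If $g$, $G$ and $K$ are semialgebraic and $f$ grows faster than every power of the norm, for instance $f(x)=\|x\|^2e^{2\|x\|}$, then* (C) *holds.*

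*In the remaining items, let $f=\kappa\|\cdot\|^q$ with $\kappa>0$ and $q>1$.*

ii) *For a feasible semidefinite constraint of singularity degree $d$,* (C) *holds if $q>(2^d-1)r$.*

iii) *For each $d\ge1$ there is a linear semidefinite program of singularity degree $d$, with $d^*=-1$ and $p^*=0$, for which* (C) *fails whenever $q\le(2^d-1)r$. If this inequality is strict, then $g(\bar x^k)\to d^*$ under (A4).*

*Proof.* For (i), let $c<p^*$ be such that $\{g\le c\}$ is nonempty. For large $R$, the function $R\mapsto\min\{\delta(x):g(x)\le c,\ \|x\|\le R\}$ is positive and semialgebraic. A semialgebraic function on a half-line grows at most polynomially [3, Proposition 2.6.1]. Applying this to the reciprocal gives $\delta(x)\ge\|x\|^{-j}$ for some $j$ and all large $x$ with $g(x)\le c$. Condition (C) follows.

For (ii) we use Sturm's argument [18], keeping track of $R=1+\|x\|$. Let $\mathcal F_j$ be the cone of positive semidefinite matrices with range in $\mathcal V_j$, and put $\delta_j=\operatorname{dist}(A(x),\mathcal F_j)$. Then $\delta_0=\delta(x)$ and $\delta_j\le CR$.

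Let $Z$ be the projection of $A(x)$ onto $\mathcal F_{j-1}$. Then $\|Z\|\le CR$ and $\langle B_j,Z\rangle\le C\delta_{j-1}$. So the diagonal block of $Z$ on $\mathcal V_{j-1}\cap\mathcal V_j^\perp$ has norm at most $C\delta_{j-1}$. Since $Z\succeq0$, the adjacent off-diagonal block has norm at most $C\sqrt{R\delta_{j-1}}$. Deleting these blocks gives $\delta_j\le C\sqrt{R\delta_{j-1}}$, and hence

$$\delta_d\le CR^{1-2^{-d}}\delta(x)^{2^{-d}}.$$

In particular, (P) is equivalent to minimizing $g$ subject to $A(x)\in\mathcal F_d$. As $A(\hat x)$ lies in the relative interior of $\mathcal F_d$, Fenchel duality [13, Section 31] provides $B$, nonnegative on $\mathcal F_d$, with $g(x)-\langle B,A(x)\rangle\ge p^*$ for all $x$. Thus $p^*-g(x)\le\|B\|\delta_d$. On a set $\{g\le c\}$ with $c<p^*$, it follows that $\delta(x)\ge C^{-1}R^{1-2^d}$. This gives (C) when $q/r>2^d-1$.

For (iii), take $N=d+1$, $g(x)=-x_d$ and

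$$A(x)=\begin{pmatrix}\operatorname{diag}(0,x_1,\dots,x_{d-1})&(x_1,\dots,x_d)^T\\(x_1,\dots,x_d)&x_{d+1}\end{pmatrix}\oplus(1-x_d).$$

For $d=1$ this is Ramana's example [12]; related families appear in [10, 18]. Feasibility forces $x_1=\dots=x_d=0$, so $p^*=0$. The unit multiplier on the last block gives $d^*\ge-1$.

For $R\ge1$ put $x_j=R^{1-2^{d-j}}$ for $1\le j\le d$, and $x_{d+1}=dR$. If the upper left entry of $A(x)$ is replaced by $x_0=R^{1-2^d}$, the matrix becomes positive semidefinite, because $\sum_{j=1}^dx_j^2/x_{j-1}=dR$. So these points satisfy

$$g(x)=-1,\qquad\delta(x)\le R^{1-2^d},\qquad\|x\|\le CR.$$

By (3), $d^*=-1$, and (C) fails when $q\le(2^d-1)r$. If the inequality is strict, take $R=b^{-\gamma}$ with $1/((2^d-1)r)<\gamma<1/q$. Then $U(x,b)\to-1$ as $b\to0$. Hence $V(b)\to-1$, and $g(\bar x^k)\to-1$ by Theorem 2.

It remains to identify the singularity degree. With $e_j$ the coordinate vectors, take $B_1=e_1e_1^T$ and $B_j=e_je_j^T-\frac12(e_{j-1}e_{d+1}^T+e_{d+1}e_{j-1}^T)$ for $2\le j\le d$. These matrices, with $\hat x=(0,\dots,0,1)$, show that the degree is at most $d$. By (ii) it cannot be smaller. □

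Our results on the primal variable concern the averages. We do not know whether they also hold for $\{x^k\}$ or $\{\tilde x^k\}$, and we have not treated problems whose dual is infeasible.
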